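# Fitting a Distribution Function at the Data Points Alone: A Sharp Dimension Threshold in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multivariate distribution function is often fitted, or tested, only at the observed points. We ask whether these values determine the distribution.

In the plane we prove that they do whenever the true law gives no mass to sets of Hausdorff dimension one. More precisely, the total variation error is at most the largest mass that the true law puts on such a set, and this bound is attained. In $\mathbb R^d$ we prove the corresponding bound with a dimension strictly below $d$. Both results follow from a theorem on level sets of the distribution function of a signed measure. It is an analogue of the theorems of Jones–Wolff and Bourgain on harmonic measure.

We deduce uniform convergence of the multivariate interpolation method of Magdon-Ismail and Atiya when the fitted functions are distribution functions. We also extend the consistency of Hoeffding's independence test from absolutely continuous laws to all laws that give no mass to one-dimensional sets.

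**Keywords:** distribution function, interpolation, identifiability, Hausdorff dimension, entropy, Hoeffding's test.

## 1 Introduction

The sample distribution function of $N$ points in $\mathbb R^d$ changes value across a grid of $N^d$ nodes. A common shortcut is to look only at the $N$ data points. Magdon-Ismail and Atiya [12, eq. (8)] propose this as one way to train their estimator SIC (smooth interpolation of the cumulative).

Their convergence theory is univariate. It rests on the fact that a monotone function is trapped between its values at consecutive order statistics. This argument has no counterpart in several dimensions. The probability of a rectangle is computed from the distribution function at all of its corners, and the data may never come near some of those corners. Thus a question remains even with unlimited data:

> If a distribution function $H$ agrees with $G$ at $G$-almost every point, must $H=G$?

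It need not: a law on a decreasing line segment is a counterexample. We show that in the plane every failure is confined to a set of dimension one.

### 1.1 Existing Results

The closest earlier work treats the case in which $H$ is the product $G_1G_2$ of the marginals of a bivariate $G$. Hoeffding's independence test [9] estimates
$$\Delta(G)=\int (G-G_1G_2)^2\,dG .$$
For absolutely continuous $G$, this vanishes only under independence [9], [17]. Yanagimoto [17] showed that continuity of $G$ is not enough, and Even-Zohar [4] gave further counterexamples. We know of no general positive result for singular laws.

The established remedy is to change the functional. Integration against $dG_1\,dG_2$, which uses the whole grid, detects every dependence [2]. So does the Bergsma–Dassios sign covariance [7]. Nevertheless, statistics evaluated only at the data remain in use for goodness-of-fit and two-sample problems [6], [13].

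There is a parallel question for the Laplacian. If the Laplacian of $u$ is a measure, its absolutely continuous part vanishes on each level set of $u$ [1]. Harmonic measure is the part of the Laplacian of a Green function that lies on the zero set. It is carried by a set of dimension at most one in the plane (Jones and Wolff [10]), and of dimension bounded away from $d$ in $\mathbb R^d$ (Bourgain [3]). Our operator is $\partial_1\cdots\partial_d$, which has neither a maximum principle nor interior regularity, so different arguments are needed.

### 1.2 Overview of the New Results

We prove both dimension bounds for this operator, for arbitrary finite signed measures. Applied to $G-H$, they answer the question above with no assumption on $H$.

The proofs use entropy and borrow several known devices:

- counting coincidences by transversality, from Kaufman's proof of Marstrand's theorem [11];
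- summing entropies over scales [8];
- selecting a resolution by telescoping [15];
- taking conditionally independent copies [14].

Section 2 describes the fitting problem and gives examples. Section 3 states the results, and section 4 discusses what remains open. The longer proofs are in the appendix.

## 2 Fitting at the Data Points

### 2.1 The Error Function

We use the same letter for a probability measure and its distribution function. Inequalities between vectors hold coordinatewise. Let $x_1,x_2,\dots$ be i.i.d. from $G$. The targets of [12] and the normalized training error are
$$\hat G(x_m)=\frac{\#\{n\le N:\ n\ne m,\ x_n\le x_m\}}{N-1},\qquad 
\mathcal E_N(H)=\frac1N\sum_{m=1}^N\big(H(x_m)-\hat G(x_m)\big)^2 .$$
By the Glivenko–Cantelli theorem, $\mathcal E_N(G)\to0$ with probability 1. If $H=G$ at $G$-almost every point, then $\mathcal E_N(H)=\mathcal E_N(G)$ almost surely, and training cannot distinguish them.

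### 2.2 Three Examples

**Example 1.** Let $U_1$ and $U_2$ be uniform on the left and right halves of the segment from $(0,1)$ to $(1,0)$. Let $V$ be uniform on $[2,3]^2$. For $\tau\in[0,1]$ put
$$G=\tau U_1+(1-\tau)V,\qquad H=\tau U_2+(1-\tau)V.$$
Then $H=G$ on the segment and on the square, but $G(\tfrac12,1)-H(\tfrac12,1)=\tau$. Likewise, in $\mathbb R^d$, the distribution function of any atomless law on the hyperplane $\sum_k x^k=0$ vanishes on that hyperplane.

**Example 2.** Let $G$ be uniform on the two sides of the diamond $|x|+|y|=1$ where $xy>0$, and let $H$ be uniform on the other two. Then $G-H=\frac12(1-|x|-|y|)^+$. The marginals are equal, and $G=H$ on both supports. So the ambiguity survives even if we fit the marginals, use all four quadrants, and sample from both laws.

**Example 3.** Let $G$ be uniform on the triangle $x,y\ge0$, $x+y\le1$. The function $\min(1,2x^+y^+)$ is nondecreasing in each variable and equals $G$ on the triangle, but not everywhere. So coordinatewise monotonicity is too weak a constraint on the fit.

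In view of example 3, we require $H$ to be a distribution function. This holds, for instance, for a network that outputs a convex combination of products of increasing sigmoids, with one factor for each coordinate.

## 3 Convergence of the Fit

We first bound the dimension of the mass that a signed measure can place on a level set of its own distribution function. This gives identification with unlimited data. A compactness argument then gives convergence as $N\to\infty$.

Throughout, $\dim$ is Hausdorff dimension. A measure is *carried* by a Borel set if the complement of that set is null. For a finite signed Borel measure $\mu$ on $\mathbb R^d$, write $D_\mu(x)=\mu(\{z:z\le x\})$.

### 3.1 Mass on a Level Set

**Theorem 3.1 (The plane).** *Let $\mu$ be a finite signed measure on $\mathbb R^2$ and let $c\in\mathbb R$. The restriction of $|\mu|$ to $\{D_\mu=c\}$ is carried by a set of dimension at most $1$.*

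PROOF: See appendix B. ∎

**Theorem 3.2 (Higher dimensions).** *Let $\mu$ be a finite signed measure on $\mathbb R^d$, $d\ge3$, and let $c\in\mathbb R$. The restriction of $|\mu|$ to $\{D_\mu=c\}$ is carried by a set of dimension at most $d-10^{-5d}$.*

PROOF: See appendix C. ∎

**Note 1:** The level set itself may have full dimension, as in example 2. The theorems constrain only the mass on it.

**Note 2:** The idea behind theorem 3.1 is as follows. Inside a thin vertical strip, the height of a point and the value of the distribution function there nearly determine its horizontal position. This holds for any positive measure with continuous marginals, on average over suitable scales. On a level set the value is known in advance, so the two coordinates together carry little more information than one.

### 3.2 Identification of the True Distribution

Put $s_2=1$ and $s_d=d-10^{-5d}$ for $d\ge3$. Define
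$$\tau(G)=\sup\{G(A):\ A\text{ Borel},\ \dim A\le s_d\}.$$

**Theorem 3.3 (Identification).** *Let $G$ and $H$ be distribution functions on $\mathbb R^d$ with $H=G$ at $G$-almost every point. Then*
$$\sup_{A\text{ Borel}}|H(A)-G(A)|\le\tau(G).$$
*In particular, $H=G$ if $\tau(G)=0$.*

PROOF: Let $\mu=G-H$. Since $\mu^+\le G$, the measure $\mu^+$ is carried by $\{D_\mu=0\}$. By theorem 3.1 or 3.2 it is carried by a set $A_0$ with $\dim A_0\le s_d$. The supremum equals $\mu^+(\mathbb R^d)=\mu^+(A_0)\le G(A_0)$. ∎

**Note 3:** We have $\tau(G)=0$ for every law with a density, whatever its support. In the plane the same is true whenever $G$ gives balls of radius $r$ mass $O(r^s)$ for some $s>1$. The natural measure on the Sierpiński gasket is an example.

### 3.3 Convergence to the True Distribution Function

**Theorem 3.4 (Uniform convergence).** *Let $G$ have continuous marginals. With probability 1, every sequence of distribution functions $H_N$ with $\mathcal E_N(H_N)\to0$ satisfies*
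$$\limsup_{N\to\infty}\ \sup_{x\in\mathbb R^d}|H_N(x)-G(x)|\le\tau(G).$$

PROOF: See appendix D. ∎

**Note 4:** The $H_N$ may depend on the data in any way, and need no smoothness or bound on their complexity. If $\tau(G)=0$, the marginals are automatically continuous and $H_N\to G$ uniformly, including off the support of $G$.

**Note 5:** In the plane, example 1 gives equality in theorems 3.3 and 3.4 for every value of $\tau(G)\in[0,1]$. It also shows that $s_2=1$ cannot be lowered.

### 3.4 Application to Hoeffding's Test

**Corollary 3.5.** *If $\Delta(G)=0$, then $G$ is within $\tau(G)$ of the product of its marginals in total variation. If $G$ gives no mass to sets of dimension one, then $\Delta(G)=0$ if and only if its coordinates are independent.*

PROOF: Take $H=G_1G_2$ in theorem 3.3. ∎

Hoeffding's test is consistent against continuous alternatives with $\Delta(G)>0$ [9]. It is therefore consistent against every dependent law with $\tau(G)=0$.

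## 4 Discussion

In the plane, fitting at the data points can misplace only mass that lies on a one-dimensional set. For $d\ge3$ we have not found the sharp threshold. Example 1 and theorem 3.2 place it in $[d-1,\,d-10^{-5d}]$. For harmonic measure the value $d-1$ is known to fail when $d=3$ [16], and it would be interesting to know whether it fails here. Our proof of theorem 3.4 uses compactness and gives no rate.

# Appendix: Proofs

## A Preliminaries

We write $\mathsf S$ for Shannon entropy and $\|\cdot\|$ for total variation norm. Logarithms are to base 2 until appendix C. Constants in $O(\cdot)$ in appendix B are absolute.

We use the one-dimensional maximal inequality. Let $Y$ have law $\nu$ on $\mathbb R$, and let $\nu'$ be a positive measure of mass at most 1. Put $\mathcal M=\sup_J\nu'(J)/\nu(J)$, over intervals $J$ containing $Y$. Then
$$\Pr(\mathcal M>u)\le 2/u,\qquad\text{and hence}\qquad E\log^+\mathcal M\le3. \tag{1}$$
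This holds because every finite family of intervals has a subfamily with the same union that covers no point more than twice.

**Lemma A.1.** *Suppose that the restriction of $|\mu|$ to $\{D_\mu=c\}$ is not carried by a set of dimension at most $s_0$. Then there is $s>s_0$ with the following property. For every $\varepsilon>0$, after translating and dilating space and multiplying $\mu$ and $c$ by a nonzero constant, there is a probability measure $\lambda$ on $Q=(0,1]^d$ such that:*

1. *$D_\mu=c$ at $\lambda$-almost every point;*
2. *$\lambda(A)\le\kappa(\operatorname{diam}A)^s$ for some $\kappa<\infty$ and all Borel $A$;*
3. *$\rho=\mu|_Q-\lambda$ satisfies $\|\rho\|\le\varepsilon$.*

PROOF: After a change of sign, we may assume that the restriction $\nu$ of $\mu^+$ to the level set is not carried by a set of dimension at most $s_0$. The set of $x$ with
$$\liminf_{r\to0}\frac{\log\nu(B(x,r))}{\log r}\le s_0$$
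has dimension at most $s_0$ [5, ch. 10]. So for some $s>s_0$ and $r_0>0$ there is a Borel set $F$ with $\nu(F)>0$ such that $\nu(B(x,r))\le r^s$ for all $x\in F$ and $r\le r_0$.

We may take $F$ inside the level set, with $\mu^-(F)=0$. Then $\mu|_F$ is positive and satisfies a bound as in item 2. By martingale convergence, some half-open dyadic cube $Q$ has $\mu(Q\cap F)>0$ and $|\mu|(Q\setminus F)\le\varepsilon\mu(Q\cap F)$. Rescale this cube, and normalize $\mu$ so that $\lambda=\mu|_{Q\cap F}$ has mass 1. ∎

The numbers $\kappa$ and $\|\mu\|$ may depend on $\varepsilon$, but $s$ does not.

## B Proof of Theorem 3.1

### B.1 An Inequality for Doubly Stochastic Matrices

Let $M=2^a$ with $a\ge2$, and let $\pi$ be an $M\times M$ doubly stochastic matrix. Choose a column $C$ and a row $R$ with joint probability $\pi(C,R)/M$. For an arbitrary real function $\alpha$, put
$$\phi(C,R)=\alpha(C)+\sum_{C'\le C,\ R'\le R}\pi(C',R').$$
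Fix $B\ge1$. Let $K=K(C,R)$ be the smallest dyadic interval of rows that contains $R$ and satisfies $\pi(C,K)\ge1/B$. Here $\pi$ is summed over sets in the usual way, and $|K|$ denotes the number of rows in $K$.

**Lemma B.1.**
$$\mathsf S(C\mid R,\lfloor\phi\rfloor)\le E\log|K|-\mathsf S(C\mid R)+2\log B+O(\log a).$$

PROOF: For each dyadic interval $K$ let $\mathcal N_K=\{C:\pi(C,K)\ge1/B\}$. Then $|\mathcal N_K|\le B|K|$, and each column lies in at most $(a+1)B$ of these sets.

Say that $C$ and $C'$ *collide in row $R$* if $|\phi(C,R)-\phi(C',R)|<1$. Let $Z(C,R)$ count the columns of $\mathcal N_{K(C,R)}$ that collide with $C$ in row $R$. Given $R$, there are at most $a+1$ choices of $K$. Given $(R,K,\lfloor\phi\rfloor)$, all possible columns lie in $\mathcal N_K$ and collide with one another. Hence
$$\mathsf S(C\mid R,\lfloor\phi\rfloor)\le\log(a+1)+E\log Z. \tag{2}$$

Write $[C,C']$ for the columns between $C$ and $C'$ inclusive, in either order. Put
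$$q_R(C,C')=\pi([C,C'],R),\qquad n_K(C,C')=|\mathcal N_K\cap[C,C']|.$$
For $C<C'$, the difference $\phi(C',R)-\phi(C,R)$ is nondecreasing in $R$, with increments $\pi((C,C'],R)$. The colliding rows therefore form an interval, and the increments after its first row sum to less than 2. That first row and the column $C$ each contribute at most 1 more. Thus
$$\sum_{R:\ C,C'\text{ collide in }R}q_R(C,C')\le4. \tag{3}$$
This also holds for $C=C'$.

With $K=K(C,R)$, define
$$\Theta=\max_{C'\in\mathcal N_K}\frac{n_K(C,C')}{B|K|\,q_R(C,C')},\qquad 
w(C,R)=\sum_{\substack{C'\in\mathcal N_K\\ C,C'\text{ collide in }R}}\frac{q_R(C,C')}{n_K(C,C')} .$$
Then $Z\le\Theta B|K|w$.

Condition on $R$. For each of the $a+1$ possible intervals $K$, apply (1) with $\nu=\pi(\cdot,R)$ and with $\nu'$ the counting measure on $\mathcal N_K$ divided by $B|K|$. This gives $\Pr(\Theta>u)\le2(a+1)/u$, so $E\log\Theta\le O(\log a)$.

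For fixed $C$, inequality (3) gives
$$\sum_Rw(C,R)\le\sum_{K:\,C\in\mathcal N_K}\ \sum_{C'\in\mathcal N_K}\frac4{n_K(C,C')}\le 8(a+1)B(1+\ln M).$$
By Jensen's inequality, $E\log(w/\pi)\le\log B+O(\log a)$. Finally, $E\log\pi(C,R)=-\mathsf S(C\mid R)$. Substituting these bounds into (2) proves the lemma. ∎

### B.2 Comparison of Resolutions

Let $(X,Y)$ have a law $\lambda$ on $(0,1]^2$ with continuous marginals. All partitions below are into half-open intervals.

Choose nested partitions of $(0,1]$ into $2^j$ intervals of equal probability for $X$. Let $X_j$ be the interval containing $X$. Define $Y_j$ in the same way from the law of $Y$. Put
$$\lambda_j(J)=\lambda(X_j\times J),\qquad P_j=2^j\lambda_j,$$
so that $P_j$ is the law of $Y$ given $X_j$.

For each value of $X_j$, choose nested partitions of $(0,1]$ into $2^r$ intervals of equal $P_j$-probability. Let $R_{j,r}$ be the index of the interval containing $Y$. Fix an integer $L\ge2$ and define
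$$e_i(r)=\mathsf S(X_{i+L}\mid X_i,R_{i,r})\in[0,L].$$

Now fix $j\ge0$ and $r\ge L$, and set
$$a=Lr,\qquad t=j+a,\qquad \delta=2^{-t},\qquad \mathcal I=\{j,j+L,\dots,t-L\}.$$
Given $X_j$, let $C$ be the index of $X_t$ within $X_j$, and let $R=R_{j,a}$. The strip above $X_j$ is thereby cut into $2^a$ columns and $2^a$ rows, each of mass $\delta$. The cell masses divided by $\delta$ form a doubly stochastic matrix $\pi$. Define $\phi$ as before, allowing $\alpha$ to depend on $X_j$.

**Lemma B.2.**
$$\mathsf S(X_t\mid X_j,R,\lfloor\phi\rfloor)\le\sum_{i\in\mathcal I}\big(e_i(r)-e_i(a)\big)+O(a/L).$$

PROOF: Apply lemma B.1 conditionally on $X_j$, with $B=2^{r+L}$. The quantities $\log B$, $\log a$ and $|\mathcal I|$ are all $O(a/L)$. It therefore suffices to prove
$$\mathsf S(X_t\mid X_j,R)\ge\sum_{i\in\mathcal I}(e_i(a)-1), \tag{4}$$
$$E\log|K|\le1+\sum_{i\in\mathcal I}(e_i(r)+9). \tag{5}$$

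*Proof of (4).* Given $X_i$, the indices $R$ and $R_{i,a}$ come from two partitions into $2^a$ intervals. The pair takes fewer than $2^{a+1}$ values, and $R_{i,a}$ is uniform. So $\mathsf S(R\mid X_i,R_{i,a})\le1$, which gives
$$e_i(a)\le1+\mathsf S(X_{i+L}\mid X_i,R).$$
Sum over $i$ and use the chain rule.

*Proof of (5).* Define
$$\Gamma_i^*=\sup_{J\ni Y}\log\frac{\lambda_i(J)}{\lambda_{i+L}(J)},$$
where $J$ ranges over intervals. Let $\Gamma_i$ be the same supremum restricted to $P_i(J)\le2^{-r}$. Both are nonnegative. Applying (1) given $X_{i+L}$ yields $E(\Gamma_i^*-L)^+\le3$.

To bound $\Gamma_i$, condition on $X_{i+L}$ and on the interval $A$ indexed by $R_{i,r}$. Let $A'$ be the union of $A$ and its neighbors in that partition. Each admissible $J$ lies in $A'$ up to a $\lambda_i$-null set. Consequently
$$\frac{\lambda_i(J)}{\lambda_{i+L}(J)}\le\frac{3\lambda_i(A)}{\lambda_{i+L}(A)}\cdot\frac{\nu'(J)}{\nu(J)},
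\qquad \nu=\frac{\lambda_{i+L}|_A}{\lambda_{i+L}(A)},\quad \nu'=\frac{\lambda_i|_{A'}}{3\lambda_i(A)} .$$
Here $\nu$ is the conditional law of $Y$, and $E\log[\lambda_i(A)/\lambda_{i+L}(A)]=e_i(r)$. By (1),
$$E\Gamma_i\le e_i(r)+5. \tag{6}$$

Let $\Omega_i$ be the event that $P_i(J)>2^LP_t(J)$ for some interval $J\ni Y$. Applying (1) given $X_t$ yields $\Pr(\Omega_i)\le2^{1-L}$. Hence
$$E[\Gamma_i^*1_{\Omega_i}]\le L2^{1-L}+3\le4. \tag{7}$$

Suppose that $|K|>1$, and let $J$ be the union of the rows in the half of $K$ that contains $R$. Minimality of $K$ gives $P_t(J)<2^{-r-L}$. So $P_i(J)\le2^{-r}$ outside $\Omega_i$. Also $\lambda_j(J)=\delta|K|/2$ and $\lambda_t(J)\le\delta$. Therefore
$$\log|K|\le1+\sum_{i\in\mathcal I}\log\frac{\lambda_i(J)}{\lambda_{i+L}(J)}
\le1+\sum_{i\in\mathcal I}(\Gamma_i+\Gamma_i^*1_{\Omega_i}).$$
The final bound also holds when $|K|=1$. Now (6) and (7) give (5). ∎

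### B.3 Use of the Level Set

Let $\mu,\lambda,\rho$ be as in lemma A.1, with $d=2$ and $s>1$. Lines are $\lambda$-null, so section B.2 applies. We keep its notation.

**Lemma B.3.** *Suppose that $\varepsilon\le2^{-a}/a$, and let $b\ge0$ be an integer with $\|\mu\|2^{-b}\le1/a$. For all sufficiently large $j$,*
$$\mathsf S(X_t\mid X_j,Y_{t+b})\le\sum_{i\in\mathcal I}\big(e_i(r)-e_i(a)\big)+O(a/L).$$

PROOF: Let $m$ be the law of $X$, and put $\sigma(A)=\mu(A\times(-\infty,0])$. Set $p=\sigma(X_j)/m(X_j)$ and $\alpha(C)=pC$. By lemma B.2 it suffices to show that
$$\mathsf S(R,\lfloor\phi\rfloor\mid X_j,Y_{t+b})=O(1). \tag{8}$$

Let $\xi$ be the left endpoint of $X_j$, and let $y$ be the right endpoint of $Y_{t+b}$. Since $D_\mu(X,Y)=c$ almost surely,
$$c-D_\mu(\xi,Y)=(\lambda+\rho)\big((\xi,X]\times(0,Y]\big)+\sigma((\xi,X]). \tag{9}$$
Consider the three error terms
$$|\rho|(X_j\times(0,1]),\qquad|\mu|(\mathbb R\times Y_{t+b}),\qquad|\sigma-pm|(X_j).$$
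The first two have expectations at most $\varepsilon2^{-j}$ and $\|\mu\|2^{-t-b}$. Both bounds are at most $\delta/a$.

For the third, let $f$ be the density of the part of $\sigma$ that is absolutely continuous with respect to $m$. The differentiation theorem on the line, a standard consequence of (1), states that for $m$-almost every $x$,
$$|\sigma-f(x)m|(I)/m(I)\to0$$
as intervals $I\ni x$ shrink to $x$. The $X_j$ are nested and have expected length $2^{-j}$, so they shrink to $X$ almost surely. Also $|\sigma-pm|(X_j)\le2|\sigma-f(X)m|(X_j)$. The third term is thus $o(2^{-j})$ almost surely.

It follows that, for large $j$, all three terms are at most $\delta$ on an event $\mathcal G$ of probability at least $1-3/a$. Put $\beta=(c-D_\mu(\xi,y))/\delta$, which is a function of $(X_j,Y_{t+b})$. On $\mathcal G$, equation (9) gives
$$\big|\lambda((\xi,X]\times(0,Y])+p\,m((\xi,X])-\beta\delta\big|\le3\delta. \tag{10}$$

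Fix $(X_j,Y_{t+b})$. Since $\lambda_j(Y_{t+b})\le\delta$, at most two rows $R$ have positive conditional probability. There are two cases on $\mathcal G$.

- *$|p|\le2$.* Round $X$ and $Y$ up to the ends of their column and row. Each of the first two terms of (10) changes by at most $2\delta$. Thus $|\phi-\beta|\le7$, and $\lfloor\phi\rfloor$ has at most 15 possible values.
- *$|p|>2$.* Replace $Y$ by $y$ in (10), which increases the bound to $4\delta$. Two values $x<x'$ of $X$ that satisfy the resulting inequality have $(|p|-1)\,m((x,x'])\le8\delta$. So $C$ has at most 10 possible values.

In either case $(R,\lfloor\phi\rfloor)$ takes at most 30 values on $\mathcal G$. Off $\mathcal G$ it takes at most $2^{a+1}$ values, being a function of $(C,R)$. The entropy in (8) is therefore at most $1+\log30+3(a+1)/a$. ∎

### B.4 Completion of the Proof

Suppose that theorem 3.1 fails, and take $s>1$ from lemma A.1. Fix $L\ge2$ and put $a_k=L^{k+1}$ for $0\le k\le L$. Apply lemma A.1 with $\varepsilon=2^{-a_L}/a_L$, and then choose $b$ with $\|\mu\|2^{-b}\le1/a_L$.

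Let $T\to\infty$ through multiples of $a_L$. For each $k=1,\dots,L$, use the chain rule and lemma B.3 with $r=a_{k-1}$ and $a=a_k$:
$$\begin{aligned}
\mathsf S(X_T,Y_T)&\le \mathsf S(X_T,Y_{T+b})\\
&\le b+\sum_{j=0,a,\dots,T-a}\big[a+\mathsf S(X_{j+a}\mid X_j,Y_{j+a+b})\big]\\
&\le T+\sum_{i=0,L,\dots,T-L}\big(e_i(a_{k-1})-e_i(a_k)\big)+O(T/L)+o(T).
\end{aligned}$$
The term $o(T)$ absorbs $b$ and the finitely many $j$ not covered by lemma B.3.

Average over $k$. The differences telescope, and $e_i(a_0)-e_i(a_L)\le L$ for each of the $T/L$ values of $i$. We obtain
$$\mathsf S(X_T,Y_T)\le T+O(T/L)+o(T).$$

On the other hand, the rectangle $X_T\times Y_T$ has expected diameter at most $2^{1-T}$. Item 2 of lemma A.1 and Jensen's inequality give
$$\mathsf S(X_T,Y_T)=-E\log\lambda(X_T\times Y_T)\ge s(T-1)-\log\kappa .$$
Hence $s\le1+O(1/L)$. Since $s>1$ does not depend on $L$, this is a contradiction for large $L$. ∎

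## C Proof of Theorem 3.2

We find a box whose vertices are all close to the level set, but whose mass is too large for this to be possible.

Entropies are now to base 3. Pinsker's inequality then bounds total variation distance by the square root of relative entropy. Put
$$\gamma=10^{-5d},\qquad\theta=\frac{27^{-d}}{10d},\qquad\text{so that}\quad d2^d\gamma\le\theta^2 .$$
Suppose that the theorem fails. Apply lemma A.1 to get $s>d-\gamma$, taking $\varepsilon=3^{-d}\theta/4$. Let $T$ be a large multiple of $2d$.

**Construction of a random box.** Draw a point from $\lambda$. Let $W_k$ be the word of $T$ digits that labels the half-open ternary interval containing its $k$th coordinate. By item 2 of lemma A.1, $\mathsf S(W_1,\dots,W_d)\ge(d-\gamma)T$ for large $T$.

We successively add words $W_1',\dots,W_d'$, where $W_k'$ shares its first $j_k$ digits with $W_k$ and $j_k$ is deterministic. After $k$ steps, define the entropy deficit
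$$\Lambda_k=dT+\sum_{i\le k}(T-j_i)-\mathsf S(W_1,\dots,W_d,W_1',\dots,W_k').$$
Thus $\Lambda_0\le\gamma T$.

At step $k$, let $\mathcal O_k$ consist of all existing words other than $W_k$. Counting the digits that determine $\mathcal O_k$ gives $\mathsf S(W_k\mid\mathcal O_k)\ge T-\Lambda_{k-1}$. So the nonnegative numbers
$$\eta_l=1-\mathsf S(\text{digit }l+1\text{ of }W_k\mid\mathcal O_k,\ \text{first }l\text{ digits of }W_k),\qquad 0\le l<T,$$
sum to at most $\Lambda_{k-1}$. Choose $j_k<T/(2d)$ with $\eta_{j_k}\le2d\Lambda_{k-1}/T$.

Let $\mathcal A_k$ consist of $\mathcal O_k$ and the first $j_k$ digits of $W_k$. Draw $W_k'$ as a conditionally independent copy of $W_k$ given $\mathcal A_k$. Then
$$\Lambda_k=\Lambda_{k-1}+\sum_{l\ge j_k}\eta_l\le2\Lambda_{k-1}.$$
Hence $\eta_{j_k}\le d2^k\gamma\le\theta^2$ at every step.

Replacing $W_k$ by $W_k'$ preserves the joint law of the words that existed before step $k$. By induction, each of the $2^d$ tuples obtained by choosing $W_k$ or $W_k'$ for every $k$ has the law of $(W_1,\dots,W_d)$. Almost surely, each of the corresponding cubes has positive $\lambda$-mass, and so contains a point where $D_\mu=c$.

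**Five events.** Let $u_k$ and $u_k'$ be digit $j_k+1$ of $W_k$ and $W_k'$. Let $\Pi$ be the rectangle specified by the $d$ shared prefixes, and let $\Pi_0$ be the product of the middle thirds of its sides.

1. *$u_k=0$ and $u_k'=2$ for all $k$.* Given $\mathcal A_k$, the law of $(u_k,u_k')$ has expected total variation distance at most $2\theta$ from uniform. The earlier pairs are determined by $\mathcal A_k$. So this event has probability at least $9^{-d}-2d\theta$.

2. *$\lambda(\Pi_0)\ge\frac12 3^{-d}\lambda(\Pi)$.* Since $\mathcal A_k$ determines $\Pi,u_1,\dots,u_{k-1}$, we have $\mathsf S(u_1,\dots,u_d\mid\Pi)\ge d-d\theta^2$. By the inequalities of Pinsker and Markov, the failure probability is at most $2\cdot3^dd\theta$.

3. *$\lambda(\Pi)\ge\theta3^{-T/2}$.* There are at most $3^{T/2}$ possible rectangles, so the failure probability is at most $\theta$.

4. *$|\rho|(\Pi)\le\frac14 3^{-d}\lambda(\Pi)$.* The failure probability is at most $4\cdot3^d\varepsilon=\theta$.

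5. *Each of the $2d$ slabs in $\mathbb R^d$ specified by a single word $W_k$ or $W_k'$ has $|\mu|$-mass at most $3^{-2T/3}$.* Every such slab has $\lambda$-mass at most a constant times $3^{(d-1-s)T}$, which is below $3^{-3T/4}$ for large $T$. Its expected $|\mu|$-mass is therefore at most $\|\mu\|3^{-3T/4}$. The failure probability tends to zero.

Since $2d\theta+2\cdot3^dd\theta+2\theta<9^{-d}$, all five events occur together with positive probability when $T$ is large.

**The contradiction.** Take such an outcome. Let $z_k<z_k'$ be the right endpoints of the intervals labeled by $W_k$ and $W_k'$, and put $\mathcal B=\prod_k(z_k,z_k']$. Event 1 gives $\Pi_0\subset\mathcal B\subset\Pi$. Events 2–4 then give
$$\mu(\mathcal B)\ge\lambda(\Pi_0)-|\rho|(\Pi)\ge\tfrac14\,3^{-d}\theta\,3^{-T/2}.$$
By event 5, $D_\mu$ is within $d\,3^{-2T/3}$ of $c$ at every vertex of $\mathcal B$. Inclusion–exclusion yields
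$$|\mu(\mathcal B)|\le d\,2^d\,3^{-2T/3}.$$
These bounds are incompatible for large $T$. ∎

## D Proof of Theorem 3.4

Apply $\arctan$ to each coordinate. This preserves the order relations and Hausdorff dimension, and puts all our measures in one compact cube. Fix a sample sequence whose empirical distribution functions converge uniformly to $G$. Almost every sequence has this property.

Suppose that $\mathcal E_N(H_N)\to0$. Choose a subsequence and points $z_N\to z$ along which $|H_N(z_N)-G(z_N)|$ tends to the limit superior in the theorem. Passing to a further subsequence, we may assume that $H_N$ converges weakly to a probability measure $H$.

Whenever $v_N\to v$, the portmanteau theorem gives
$$H(\{x:x^k<v^k\text{ for all }k\})\le\liminf H_N(v_N)\le\limsup H_N(v_N)\le H(v). \tag{11}$$
The two ends agree unless $v$ lies on one of countably many hyperplanes of the form $\{x^k=\text{constant}\}$. These are $G$-null, because the marginals of $G$ are continuous.

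By Skorokhod's representation theorem, there are random points $v_N$ with the empirical laws that converge almost surely to a point $v$ with law $G$. The targets $\hat G(x_m)$ differ from $G(x_m)$ by $o(1)$ uniformly in $m$, and $G$ is continuous. So (11) and bounded convergence give
$$\int(H-G)^2\,dG=\lim\mathcal E_N(H_N)=0 .$$

By theorem 3.3, $H$ and $G$ differ by at most $\tau(G)$ on every Borel set. Apply (11) to $z_N\to z$. Both ends are within $\tau(G)$ of $G(z)=\lim G(z_N)$, which proves the theorem. ∎
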